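\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}

\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{The proportion of the infinite square lattice that fourteen packing colours must miss is between $1/925$ and $7/1296$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The packing chromatic number of the infinite square lattice is now known to be $15$. In the colouring of Martin, Raimondi, Chen and Martin, which gives the upper bound, the last colour occupies $1/144$ of the lattice. We strengthen this upper bound in three ways. Colours $1$ to $14$ can cover all but $7/1296<1/185$ of the lattice. There is a packing $15$-colouring in which colour $15$ has density $7/1080<1/154$. Fourteen colours cover the whole lattice if colour $8$ alone is allowed to repeat at distance exactly $8$. The constructions can all be checked by hand. In the other direction, we deduce from a computation of Subercaseaux and Heule that colours $1$ to $14$, under the usual rules, always miss at least $1/925$ of the lattice.
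\end{abstract}

\begin{keyword}
Packing Chromatic Number \sep Partial Colouring \sep $S$-Packing Colouring \sep Square Lattice
\MSC 05C15
\end{keyword}

\end{frontmatter}

\section{Introduction}

An \emph{$i$-packing} in a graph $G$ is a set of vertices whose pairwise distances exceed $i$. A \emph{partial packing $k$-colouring} of $G$ consists of disjoint sets $X_1,\ldots,X_k$ in which each $X_i$, the set of vertices of colour $i$, is an $i$-packing. If no vertex is left uncoloured, it is a \emph{packing $k$-colouring}. The least $k$ for which one of these exists is the \emph{packing chromatic number} $\chi_p(G)$. The parameter is due to Goddard et al.\ \cite{Goddard}, who were motivated by the assignment of broadcast frequencies.

We write $\Z^2$ for the infinite square lattice, in which $(a,b)$ and $(a',b')$ are at distance $|a-a'|+|b-b'|$. The \emph{density} of $X\subseteq\Z^2$ is
\[ \liminf_{n\to\infty}\frac{|X\cap[-n,n]^2|}{(2n+1)^2}. \]
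A colouring is \emph{periodic} if, for some $m\geq 1$, it is invariant under translation by $(m,0)$ and by $(0,m)$. For its colour classes the lower limit above is a limit.

The first bounds on $\chi_p(\Z^2)$ were $9$ and $23$ \cite{Goddard}. The lower bound rose to $10$ \cite{FKL} and then $12$ \cite{EFHL}, while Soukal and Holub \cite{SoukalHolub} brought the upper bound down to $17$. Martin, Raimondi, Chen and Martin \cite{MRCM} proved $13\leq\chi_p(\Z^2)\leq 15$ with a SAT-solver, the upper bound coming from a $72\times72$ pattern. Subercaseaux and Heule then raised the lower bound to $14$ \cite{SH22} and finally to $15$ \cite{SH23}.

\vspace{0.2cm}
\noindent\textbf{Further related work}.
Fiala, Klav\v{z}ar and Lidick\'y \cite{FKL} obtained lower bounds for lattices by estimating the density that given colours can cover. Densities of partial packing colourings have since been studied for the triangular lattice \cite{GJS} and for distance graphs \cite{Zhang}. For a sequence $S=(s_1,\ldots,s_k)$, an \emph{$S$-packing colouring} \cite{GoddardXu} is a partition of the vertices into $k$ sets of which the $i$th is an $s_i$-packing. Gastineau, Kheddouci and Togni \cite{GKT} build such colourings of lattices by subdividing a packing into sparser ones, a device we also use. A general survey is \cite{Survey}.

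\vspace{0.2cm}
\noindent\textbf{Our question}.
The number $15$ can no longer be improved, but one may ask how badly the fifteenth colour is needed. We consider three versions of this question.
\begin{itemize}
\item What is the infimum $\delta$ of the density of the uncoloured vertices, over all partial packing $14$-colourings of $\Z^2$?
\item What is the infimum $\sigma$ of the density of colour $15$, over all packing $15$-colourings of $\Z^2$?
\item How little need the distance constraints be relaxed for fourteen colours to be enough?
\end{itemize}
Erasing colour $15$ shows that $\delta\leq\sigma$. The pattern of \cite{MRCM} uses colour $15$ in $36$ of its $5184$ cells, so $\delta\leq\sigma\leq1/144$. We know of no better published upper bound on either quantity.

\vspace{0.2cm}
\noindent\textbf{Our contribution}.
We improve both upper bounds, the first by a factor of $7/9$.

\begin{theorem}\label{thm:partial}
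There is a periodic partial packing $14$-colouring of $\Z^2$ whose uncoloured vertices have density $7/1296$. In every partial packing $14$-colouring of $\Z^2$ they have density at least $1/925$. Hence $1/925\leq\delta\leq 7/1296$.
\end{theorem}

\begin{theorem}\label{thm:total}
There is a periodic packing $15$-colouring of $\Z^2$ in which colours $14$ and $15$ each have density $7/1080$. Hence $1/925\leq\sigma\leq 7/1080$.
\end{theorem}

\begin{theorem}\label{thm:relax}
The lattice $\Z^2$ has an $S$-packing colouring for each of the following sequences of length $14$:
\begin{enumerate}
\item[(a)] $S=(1,3,3,5,5,7,7,7,11,11,11,17,17,17)$;
\item[(b)] $S=(1,3,3,5,5,7,7,9,9,9,11,11,17,17)$.
\end{enumerate}
\end{theorem}

In (a) we have $s_i\geq i$ except that $s_8=7$. So the lower bound of $15$ fails as soon as colour $8$ may repeat at distance exactly $8$. By (b) it also fails if, instead, colours $10$ and $12$ may repeat at distances exactly $10$ and $12$, respectively.

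Theorem~\ref{thm:total} contains the upper bound of \cite{MRCM}, and its proof needs no computer. The only statement that depends on a computation is the lower bound $1/925$, which is a short deduction from \cite{SH23}.

\section{Coordinates and constructions}

As in \cite{MRCM}, we plant some colours and then work on what remains. Our planted pattern is a regularised form of what one sees on reading the $72\times72$ colouring of \cite{MRCM} along its diagonals. The first five colours of that colouring come in turn from \cite{SoukalHolub}. Our gains come from the treatment of the remaining vertices.

Give colour $1$ to every vertex $(a,b)$ with $a+b$ odd. Each other vertex is $(x+y,x-y)$ for a unique pair of integers, and we call it the \emph{point} $(x,y)$. Until Section~\ref{sec:lower} we use these coordinates; a \emph{row} has fixed $y$ and a \emph{column} has fixed $x$. The lattice distance between the points $(x,y)$ and $(x',y')$ is
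\[ 2\max(|x-x'|,|y-y'|). \]
Call a set of points \emph{$k$-separated} if any two of its members differ by at least $k$ in some coordinate. Such a set is a $(2k-1)$-packing, so it may receive colour $2k-2$ or colour $2k-1$. A set that has $t$ points in each $p\times q$ period rectangle has density $t/(2pq)$ in the lattice.

\subsection{The planted colours}

Define
\begin{align*}
A&=\{(x,y): x\equiv 7 \bmod 9,\ y\equiv 0 \bmod 4\},\\
B&=\{(x,y): x\equiv 2 \bmod 9,\ y\equiv 2 \bmod 4\},\\
C&=\{(x,y): x\equiv 0 \bmod 3,\ y\equiv 3 \bmod 6\},
\end{align*}
and let $T=A\cup B\cup C$.

\begin{lemma}\label{lem:plant}
The points outside $T$ can be partitioned into eight sets, two of which are $2$-separated, two $3$-separated, two $4$-separated and two $6$-separated. Each is invariant under translation by $(18,0)$ and $(0,12)$.
\end{lemma}

\begin{proof}
Let $N$ consist of the points with $3\mid x$ and $y$ even, together with those with $3\nmid x$ and $y$ odd. It contains every second point of each column. Splitting $N$ by the parity of $x$ therefore gives two $2$-separated sets.

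Write $L(c,y)=\{(x,y):x\equiv c \bmod 3\}$ and call this a \emph{line}. Outside $N$, an odd row $y$ consists of $L(0,y)$, and an even row $y$ consists of $L(1,y)$ and $L(2,y)$. Put
\[ Q=\bigcup_{y\equiv0 \bmod 4}L(1,y)\ \cup\bigcup_{y\equiv 2 \bmod 4}L(2,y). \]
Two points of $Q$ in the same column differ by at least $4$ in $y$. Split $Q$ into three parts according as $x \bmod 9$ lies in $\{1,5\}$, $\{4,8\}$ or $\{2,7\}$. The columns used by any one part are at least $4$ apart, so each part is $4$-separated. We take the first two parts. The third is $A\cup B$.

Outside $N\cup Q$, each row $y$ consists of a single line $W_y$. The union of the $W_y$ with $y\equiv1\bmod 3$ is $3$-separated, and so is the union of those with $y\equiv2\bmod 3$. The union of those with $y\equiv0\bmod 6$ splits, by the parity of $x$, into two $6$-separated sets. The remaining lines have $y\equiv3\bmod 6$ and form $C$. The invariance is clear from the definitions. \qed
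\end{proof}

We plant colours $2,3,4,5,6,7,10,11$ on these eight sets, in the order listed in the lemma. It remains to colour $T$. For this, it is enough that colours $8$ and $9$ be $5$-separated, colours $12$ and $13$ be $7$-separated, and colours $14$ and $15$ be $8$-separated. The nonempty rows of $T$ are as follows.
\[
\begin{array}{c|cccccccc}
y \bmod 12 & 0&2&3&4&6&8&9&10\\ \hline
x \bmod 9 & 7&2&0,3,6&7&2&7&0,3,6&2
\end{array}
\]
For $h\equiv3\bmod 6$, let \emph{belt $h$} be the part of $T$ in rows $h-1$, $h$ and $h+1$. Belts $h$ and $h+6$ are \emph{adjacent}. A belt has exactly one point in each column of
\[ E=\{0,2,3,6,7\}+9\Z, \]
and no other points. We may therefore name the points of a belt by their columns. The points of $T$ that lie in no belt are those with $6\mid y$. Define
\begin{align*}
D_0&=\{0,6,11,16,21\}+27\Z,\\
D_1&=\{3,9,15,20,25\}+27\Z,\\
D_2&=\{2,7,12,18,24\}+27\Z.
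\end{align*}
These sets partition $E$, and consecutive members of each differ by $5$ or $6$.

\begin{lemma}\label{lem:belt}
Let $X$ be a subset of the union of the belts. Suppose that
\begin{enumerate}
\item[(i)] within each belt, the columns used by $X$ are at least $5$ apart; and
\item[(ii)] no column $x\equiv 2,7\bmod 9$ is used by $X$ in two adjacent belts.
\end{enumerate}
Then $X$ is $5$-separated.
\end{lemma}

\begin{proof}
By (i) we need only consider two points of $X$ in different belts whose rows differ by at most $4$. These rows must be $h+1$ and $h+5$, for adjacent belts $h$ and $h+6$. They are even and congruent modulo $4$, so the points both lie in $A$ or both lie in $B$. Their columns are then congruent modulo $9$, and are distinct by (ii). \qed
\end{proof}

\subsection{Fourteen colours}\label{sec:partial}

We prove the first assertion of Theorem~\ref{thm:partial}. In belt $h$, place colours $8$ and $9$ in the following columns.
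\[
\begin{array}{c|cc|c}
h \bmod 24 & \text{colour } 8 & \text{colour } 9 & \text{left over}\\ \hline
3 & D_1 & D_2 & D_0\\
9 & D_2 & D_0 & D_1\\
15,\ 21 & 6\Z & 3+6\Z & \{2,7\}+9\Z
\end{array}
\]
Both colours satisfy condition (i) of Lemma~\ref{lem:belt}. They use columns $x\equiv2,7\bmod 9$ only in the belts with $h\equiv3,9\bmod 24$, and each colour uses disjoint sets of columns in these two kinds of belt. So (ii) holds too, and both colours are $5$-separated.

The rest of $T$ is invariant under $(27,0)$ and $(0,24)$. In one period it has $5+5+6+6$ points in belts and $12$ points in rows divisible by $6$. Figure~\ref{fig:partial} lists these $34$ points and colours $27$ of them.

\begin{figure}[ht]
\[
\begin{array}{c|cccccccccccc}
y\backslash x & 0&2&3&6&7&9&11&15&16&20&21&25\\ \hline
0  &  &  &  &  &13&  &  &  &12&  &  &12\\
2  &  &  &  &  &  &  &* &  &  &  &  &  \\
3  &13&  &  &12&  &  &  &  &  &  &* &  \\
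4  &  &  &  &  &  &  &  &  &13&  &  &  \\
6  &  &14&  &  &  &  &14&  &  &14&  &  \\
8  &  &  &  &  &  &  &  &  &  &  &  &12\\
9  &  &  &* &  &  &13&  &12&  &  &  &  \\
10 &  &  &  &  &  &  &  &  &  &* &  &  \\
12 &  &  &  &  &12&  &  &  &13&  &  &13\\
14 &  &14&  &  &  &  &14&  &  &14&  &  \\
16 &  &  &  &  &13&  &  &  &12&  &  &12\\
18 &  &* &  &  &  &  &* &  &  &* &  &  \\
20 &  &  &  &  &12&  &  &  &13&  &  &13\\
22 &  &14&  &  &  &  &14&  &  &14&  &
\end{array}
\]
\caption{The points of $T$ not coloured $8$ or $9$, with $x$ taken modulo $27$ and $y$ modulo $24$. Empty rows and columns are omitted. A star marks an uncoloured point.}
\label{fig:partial}
\end{figure}

Colour $14$ is the set $\{x\equiv2\bmod 9,\ y\equiv 6\bmod 8\}$, which is $8$-separated. Each of colours $12$ and $13$ lies in three vertical strips per period. In each strip it has one point in each of the rows shown below.
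\[
\begin{array}{cc|cc}
\multicolumn{2}{c|}{\text{colour }12}&\multicolumn{2}{c}{\text{colour }13}\\
\text{strip} & y\bmod 24 & \text{strip} & y \bmod 24\\ \hline
6\leq x\leq 7 & 3,12,20 & 7\leq x\leq 9 & 0,9,16\\
15\leq x\leq 16 & 0,9,16 & x=16 & 4,12,20\\
x=25 & 0,8,16 & 25\leq x\leq 27 & 3,12,20
\end{array}
\]
Within a strip, successive rows differ by at least $7$, also across the end of the period. The horizontal gaps between successive strips, taken cyclically modulo $27$, are $8,9,8$ for colour $12$ and $7,9,7$ for colour $13$. Hence both colours are $7$-separated.

Together with colour $1$ and the planted colours, this gives a partial packing $14$-colouring. It is invariant under $(54,0)$ and $(0,24)$ in our coordinates, and so is periodic with $m=432$. Figure~\ref{fig:partial} has seven stars, so the uncoloured vertices have density
\[ \frac{7}{2\cdot27\cdot24}=\frac{7}{1296}. \]
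This proves the first assertion of Theorem~\ref{thm:partial}. \qed

\subsection{Fifteen colours}

We now construct the colouring of Theorem~\ref{thm:total}. This time we place the four largest colours first. Colour $i$ will use the rows whose residues modulo $60$ lie in the set $Y_i$ below.
\[
\begin{array}{c|l|l}
i & Y_i & \text{cyclic gaps}\\ \hline
12 & 0,8,15,22,30,38,45,52 & 8,7,7,8,8,7,7,8\\
13 & 4,12,20,27,34,42,50,57 & 8,8,7,7,8,8,7,7\\
14 & 6,15,24,32,40,48,57 & 9,9,8,8,8,9,9\\
15 & 2,10,18,27,36,45,54 & 8,8,9,9,9,9,8
\end{array}
\]
The odd residues in the table form the set $H=\{15,27,45,57\}$. Each of them lies in exactly one of $Y_{12},Y_{13}$ and in exactly one of $Y_{14},Y_{15}$. The eight even residues $h\pm1$ with $h\in H$ do not occur, and every other even residue occurs exactly once.

In an even row with residue in $Y_i$, give colour $i$ to all the points of $T$. In an odd row with residue in $Y_i$, give colour $i$ to the points with $x\equiv0\bmod 9$ if $i\in\{12,13\}$, and to those with $x\equiv3\bmod 9$ if $i\in\{14,15\}$. No point receives two colours. In each row that it uses, a colour occupies a single residue class modulo $9$. The listed gaps therefore show that colours $12$ and $13$ are $7$-separated and that colours $14$ and $15$ are $8$-separated.

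All the remaining points of $T$ lie in belts. If $h\bmod 60\notin H$, the remaining columns of belt $h$ are $3\Z$. We give colour $8$ to $6\Z$ and colour $9$ to $3+6\Z$. If $h\bmod 60\in H$, the remaining columns are $\{2,6,7\}+9\Z$. We give colour $8$ to $\{2,7,15\}+18\Z$ and colour $9$ to $\{6,11,16\}+18\Z$. Condition (i) of Lemma~\ref{lem:belt} holds in both cases. Condition (ii) holds because no two belts of the second kind are adjacent. So colours $8$ and $9$ are $5$-separated.

Every vertex is now coloured. The colouring is invariant under $(18,0)$ and $(0,60)$ in our coordinates, and so is periodic with $m=360$. As $|Y_{14}|=|Y_{15}|=7$, colours $14$ and $15$ each have density $7/(2\cdot9\cdot60)=7/1080$. \qed

\subsection{Relaxed distances}

We prove Theorem~\ref{thm:relax}. Colour $1$ and Lemma~\ref{lem:plant} partition the vertices outside $T$ into nine packings, with parameters $1,3,3,5,5,7,7,11,11$. In each case we must split $T$ into five more.

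For (a), the set $A\cup B$ is $4$-separated, as we saw in the proof of Lemma~\ref{lem:plant}. Write the points of $C$ as $(3i,6j+3)$. Those with $i+3j$ even form a $6$-separated set. Divide the others into three classes according as $i+3j\equiv1$, $3$ or $5\bmod 6$. Two points of one class differ by at least $18$ in $x$ if they have the same $j$, by at least $9$ in $x$ if their values of $j$ differ by one, and by at least $12$ in $y$ otherwise. So each class is $9$-separated, and we have packings with parameters $7,11,17,17,17$.

For (b), let $Z_k$, for $k=0,1,2$, consist of the points of each belt $6j+3$ whose columns lie in $D_{(j+k)\bmod 3}$. These three sets partition the belts. Each uses disjoint sets of columns in adjacent belts, so is $5$-separated by Lemma~\ref{lem:belt}. The rest of $T$ consists of its points with $y\equiv0\bmod 12$ and its points with $y\equiv6\bmod 12$, and both of these sets are $9$-separated. We have packings with parameters $9,9,9,17,17$. \qed

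\subsection{The lower bound}\label{sec:lower}

We return to the original coordinates, and write $\mathcal{B}_r(v)$ for the set of vertices at distance at most $r$ from $v$. It has $2r^2+2r+1$ elements. We use the following result, which is the unsatisfiability of the instance called $D_{15,14,6}$ in \cite{SH23}.

\begin{theorem}[Subercaseaux and Heule]\label{thm:SH}
The subgraph of $\Z^2$ induced by $\mathcal{B}_{15}(v)$ has no packing $14$-colouring in which $v$ has colour $6$.
\end{theorem}

Take any partial packing $14$-colouring of $\Z^2$, and suppose that some ball $\mathcal{B}_{21}(v)$ is fully coloured. If no vertex of $\mathcal{B}_6(v)$ has colour $6$, we may recolour $v$ with $6$ without creating a conflict. (This is the usual justification for fixing the colour of one vertex; see \cite{EFHL,SH23}.) So we may assume that some $u\in\mathcal{B}_6(v)$ has colour $6$. But then $\mathcal{B}_{15}(u)\subseteq\mathcal{B}_{21}(v)$ is fully coloured, contrary to Theorem~\ref{thm:SH}.

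Thus every vertex of $[-n+21,n-21]^2$ is within distance $21$ of an uncoloured vertex, which must lie in $[-n,n]^2$. A ball of radius $21$ has $925$ elements, so $[-n,n]^2$ contains at least $(2n-41)^2/925$ uncoloured vertices for every $n\geq21$. Hence $\sigma\geq\delta\geq1/925$, which completes the proofs of Theorems~\ref{thm:partial} and~\ref{thm:total}. \qed

\section{Discussion}

Figure~\ref{fig:frequency} shows where the savings come from. The simplest way to finish the planted colouring is to alternate $8$ and $9$ along the rows of $C$, $12$ and $13$ along the columns of $A$, and $14$ and $15$ along the columns of $B$. This reproduces the frequencies of \cite{MRCM}. It keeps colours $8$ and $9$ at separation $6$ where $5$ would do, and colours $12$ and $13$ at separation $8$ where $7$ would do. Theorem~\ref{thm:total} uses this room to raise the frequencies of $12$ and $13$, and Theorem~\ref{thm:partial} uses it to raise those of $8$ and $9$.

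\begin{figure}[ht]
\begin{center}
\begin{tabular}{c|ccc}
colour & Martin et al.\ \cite{MRCM} & Theorem~\ref{thm:total} & Theorem~\ref{thm:partial}\\ \hline
1 & 3240 & 3240 & 3240\\
2, 3 & 810 & 810 & 810\\
4, 5 & 360 & 360 & 360\\
6, 7 & 180 & 180 & 180\\
8, 9 & 90 & 90 & 95\\
10, 11 & 90 & 90 & 90\\
12, 13 & 45 & 48 & 45\\
14 & 45 & 42 & 45\\
15 & 45 & 42 & 0\\
none & 0 & 0 & 35
\end{tabular}
\end{center}
\caption{Frequency of each individual colour per $6480$ vertices.}
\label{fig:frequency}
\end{figure}

The colouring of Section~\ref{sec:partial} narrowly fails to extend to a packing $15$-colouring. The six starred classes other than $(20,10)$ together form an $8$-separated set, but the points $(20,10)$ and $(21,3)$ are at lattice distance $14$. Giving colour $16$ to the class of $(20,10)$ and colour $15$ to the other stars yields a packing $16$-colouring in which colours $15$ and $16$ have densities $1/216$ and $1/1296$.

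We have not determined $\delta$ or $\sigma$, and we do not know whether they are equal. Our bounds on $\delta$ differ by a factor of about five. We also leave open whether $\Z^2$ has an $S$-packing colouring for $S=(1,2,\ldots,14,16)$ or for $S=(1,2,\ldots,13,13)$.

\end{document}
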